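\documentclass[11pt]{article}
\usepackage[hmargin=2cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assM}{Assumption M}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the effective regularity of c\`adl\`ag switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

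\begin{document}
\maketitle

\begin{abstract}\noindent
We consider the finite horizon switching problem whose costs are adapted c\`adl\`ag processes bounded below by a positive constant, and we ask how much of their irregularity reaches the solution. Fix a bound $L$ on the differences between the payoff rates of the modes. We prove that one increasing process dominates the increments of the reflecting processes of the associated backward system for all such payoffs at once. Its expected mass is bounded independently of any regularity of the costs. Consequently, the costs can be replaced by semimartingales, and deterministic costs by functions of bounded variation, without changing any of these value processes.

The same estimate applies to bounded costs and payoffs in a ball of $L^p$, where $1<p\le\infty$ and $p'$ is the conjugate exponent. Any finite grid of decision dates can then be thinned, independently of the payoff and with a loss of order $\eps$, to an adapted set of $O(\eps^{-p'})$ dates on average. If the costs are also Lipschitz functions of an $r$-dimensional diffusion with Lipschitz coefficients, then $O(\eps^{-r-p'})$ deterministic dates suffice. Both exponents are optimal.
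\end{abstract}

\section{Introduction}

In an optimal switching problem a controller runs a system in one of $q$ modes. She earns a payoff at rate $\psi_i$ while in mode $i$, and pays $g_{ik}(t)$ to pass from $i$ to $k$ at time $t$. The optimal values $Y^1,\dots,Y^q$ solve a system of reflected backward stochastic differential equations (RBSDEs), in which increasing processes $K^i$ enforce the constraints $Y^k-Y^i\le g_{ik}$. For continuous costs this theory was developed by Djehiche, Hamad\`ene and Popier \cite{DHP}, Hu and Tang \cite{HT}, and Hamad\`ene and Zhang \cite{HZ}, among others.

Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo \cite{HJO} extended it to costs that are only c\`adl\`ag and bounded below by some $\gamma>0$. Such costs may have dense, non-summable jumps, and they need not be semimartingales. This suggests a question: \emph{how much of this irregularity can be detected by solving switching problems?}

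For one fixed payoff the answer is immediate, since the semimartingale costs $(Y^k-Y^i)\vee\gamma$ give the same solution. Different payoffs, however, lead the controller to switch at different times. Taken together, they could be expected to reveal an unlimited number of oscillations of the costs.

In this paper we show that they do not, as long as the rates satisfy $|\psi_i-\psi_k|\le L$ for a fixed $L$. Under the hypotheses of \cite[Section 2]{HJO} on the costs, Theorem \ref{main} gives an integrable increasing process $A$ such that
\[
dK^i\le dA\qquad\text{for every mode $i$ and every such payoff.}
\]
It also gives semimartingale costs that produce the same value process as $g$ for all these payoffs. If $g\le\kappa$, then $\E A_T\le C(q,\gamma,\kappa)(1+LT)$.

This is an inequality of Lewy--Stampacchia type \cite{LS}. The versions we know derive the bound from the regularity of the obstacle. See El Karoui et al.\ \cite[Proposition 4.2]{EKPPQ} for one equation with a semimartingale obstacle, and \cite{HT,CR2} for systems with constant costs. In one stopping problem, a rough obstacle can classically be traded for its Snell envelope. The difficulty in a system is that a reflection which narrows one difference $Y^k-Y^i$ widens others. We deal with this by following the worst case, over all payoffs, of $Y^k-\mu\cdot Y$ for every probability vector $\mu$. Whenever one of these quantities goes up, another goes down at a higher level (Lemma \ref{alg}).

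The same estimate tells us how many decision dates a nearly optimal strategy needs. For Lipschitz Markovian data and costs that do not depend on time, Gassiat, Kharroubi and Pham \cite{GKP} showed that a uniform grid of $n$ dates loses $O(\sqrt{\log n/n})$. See \cite{CEK,CR1} for discretely reflected BSDEs and \cite{LM} for a recent scheme built on that bound. For general c\`adl\`ag costs no grid chosen in advance has a rate, because the cost may dip between two dates.

We choose the dates from the costs alone. Suppose that the costs are bounded and that the payoffs, which may be path dependent, lie in a ball of $L^p$. Then any finite grid can be thinned with a loss of order $\eps$ to $O(\eps^{-p'})$ adapted dates on average (Theorem \ref{random}). If the costs are also Lipschitz functions of an $r$-dimensional diffusion with Lipschitz coefficients, it can be thinned to $O(\eps^{-r-p'})$ deterministic dates (Theorem \ref{markov}). Neither exponent can be lowered (Proposition \ref{sharp}). Throughout, the rates $\psi_i$ are given processes that do not depend on the solution.

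Section \ref{sec2} sets up the model and its restriction to finitely many dates. Section \ref{sec3} contains the main estimate and its consequences for general costs. Section \ref{sec4} treats costs driven by a diffusion and proves the lower bounds.

\subsection{Notation and terminology}

We work on $[0,T]$ with a $d$-dimensional Brownian motion $B$ and its completed natural filtration $(\F_t)$. We write $\E_t$ for $\E[\,\cdot\,|\F_t]$.
\begin{itemize}[leftmargin=*]
\item $\mathcal H^2$ is the space of progressively measurable processes that are square integrable for $dt\otimes d\mathbb P$.
\item $\mathscr S^2$ is the space of adapted c\`adl\`ag processes whose supremum norm is square integrable.
\item $\I=\{1,\dots,q\}$ with $q\ge2$, and $e_1,\dots,e_q$ is the canonical basis of $\R^q$.
\item For $y\in\R^q$, $\osc y=\max_iy^i-\min_iy^i$.
\item For $k\in\I$ and a probability vector $\mu\in\R^q$, $\ell_{k,\mu}(y)=y^k-\mu\cdot y$. Thus $|\ell_{k,\mu}(y)|\le\osc y$.
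\item $|\Gamma|$ is the cardinality of a finite set $\Gamma$, and $p'=p/(p-1)$, with $p'=1$ for $p=\infty$.
\end{itemize}

\section{Model definition and preliminary results}\label{sec2}

The following condition is in force throughout. We set $g_{ii}=0$.

\begin{assA}
For $i\ne k$, $g_{ik}\in\mathscr S^2$ and $g_{ik}\ge\gamma$, where $\gamma>0$ is a constant.
\end{assA}

A \emph{payoff} is an element $\psi$ of $(\mathcal H^2)^q$. A \emph{strategy} started from mode $i$ at time $t$ consists of stopping times $t=\tau_0\le\tau_1\le\dots\le T$ and $\F_{\tau_n}$-measurable modes $\iota_n$, with $\iota_0=i$ and, almost surely, $\tau_n=T$ for large $n$. Its gain is
\[
G=\sum_{n\ge0}\int_{\tau_n}^{\tau_{n+1}}\psi_{\iota_n}(s)\,ds-\sum_{n\ge1}g_{\iota_{n-1}\iota_n}(\tau_n)\one_{[\tau_n<T]}.
\]
We use the following result, which is contained in \cite[Theorems 2.2 and 2.4]{HJO} and the proof of the first of them.

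\begin{THM}\label{known}
For each payoff there is $Y\in(\mathscr S^2)^q$ such that
\[
Y^i_t=\esssup_{t\le\tau\le T}\E_t\Big[\int_t^\tau\psi_i(s)\,ds+\max_{k\ne i}\big(Y^k_\tau-g_{ik}(\tau)\big)\one_{[\tau<T]}\Big].
\]
Moreover, $Y^i_t$ is the essential supremum of $\E_tG$ over the strategies started from $i$ at $t$ that make a bounded number of switches, and $Y^i_0$ is the supremum of $\E G$ over all strategies started from $i$ at $0$.
\end{THM}

We call $Y$ the \emph{value process}. The Doob--Meyer decomposition of the supermartingale $Y^i+\int_0^\cdot\psi_i$ gives the RBSDE form
\begin{equation}\label{rbsde}
Y^i_t=\int_t^T\psi_i(s)\,ds+K^i_T-K^i_t-\int_t^TZ^i_s\,dB_s,\qquad Y^k_t-Y^i_t\le g_{ik}(t),
\end{equation}
where $K^i$ is predictable, c\`adl\`ag and non-decreasing, with $K^i_0=0$. Since $Y^i_t$ lies between $\E_t\int_t^T\psi_i$ and $\E_t\int_t^T\max_k\psi_k$, we also have
\begin{equation}\label{oscY}
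\osc Y_t\le\E_t\int_t^T\osc\psi(s)\,ds.
\end{equation}

\begin{LEM}\label{same}
Let $Y$ be the value process for $(g,\psi)$. If the costs $\tilde g$ satisfy Assumption A and $Y^k-Y^i\le\tilde g_{ik}\le g_{ik}$ for all $i,k$, then $Y$ is also the value process for $(\tilde g,\psi)$.
\end{LEM}

\begin{proof}
Lower costs cannot decrease the value. Conversely, follow a strategy started from $i$ at $t$ with a bounded number of switches. Apply optional sampling between the switches and $Y^i\ge Y^k-\tilde g_{ik}$ at each switch. This shows that its conditional expected gain under $\tilde g$ is at most $Y^i_t$.
\end{proof}

Fix $\kappa\ge\gamma$. We call the costs \emph{reduced} if $g_{ik}\le\kappa$ and $g_{ik}\le g_{ij}+g_{jk}$ for all $i,j,k$. Costs bounded by $\kappa$ become reduced when $g_{ik}(t)$ is replaced by the least total cost, at time $t$, of a chain of switches from $i$ to $k$. By Lemma \ref{same} this does not change $Y$.

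\begin{DEF}
A \emph{grid} is a finite deterministic set $\pi\subset[0,T)$. A \emph{calendar} is a random subset $\Gamma$ of a grid such that $[t\in\Gamma]\in\F_t$ for all $t$. We denote by $V^\Gamma_i(\psi)$ the supremum of $\E G$ over the strategies started from $i$ at $0$ whose switches before $T$ all take place in $\Gamma$.
\end{DEF}

Several switches may be made at one date, so the reduction above does not change $V^\Gamma$ either. In the rest of this section the costs are reduced. Define
\[
(\Pi_ty)^i=\max_{k\in\I}\big(y^k-g_{ik}(t)\big)\ \text{ on }[t\in\Gamma],\qquad \Pi_ty=y\ \text{ on }[t\notin\Gamma].
\]
Then $\Pi_ty\ge y$ and $\osc\Pi_ty\le\osc y$. The triangle inequality gives
\begin{equation}\label{proj}
(\Pi_ty)^k-(\Pi_ty)^i\le g_{ik}(t)\qquad\text{on }[t\in\Gamma].
\end{equation}

Given a horizon $\bar t\le T$ and $\xi\in L^2(\F_{\bar t};\R^q)$, put $\widehat W_{\bar t}=\xi$. For $t<\bar t$, put
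\begin{equation}\label{rec}
W_t=\E_t\Big[\widehat W_{t'}+\int_t^{t'}\psi(s)\,ds\Big],\qquad\widehat W_t=\Pi_tW_t,
\end{equation}
where $t'$ is the first point of $\pi\cup\{\bar t\}$ strictly after $t$. By backward induction, $\widehat W_t$ and $W_t$ are the optimal values, before and after the decision at $t$, of the problem with calendar $\Gamma$ and terminal reward $\xi$. Selecting a maximizing index in $\Pi_s$ at each date $s$ gives an optimal strategy. For $\bar t=T$ and $\xi=0$ we speak of the \emph{full problem} and set $W_T=0$. In that case $V^\Gamma_i(\psi)=\widehat W^i_0$.

The next lemma combines the usual bound on the number of switches (compare \cite[Proposition 2.1]{GKP}) with the summation by parts behind Garsia's lemma \cite[Chapter VI]{DM}.

\begin{LEM}\label{count}
Let $H$ be a non-negative, non-decreasing adapted process.
\begin{enumerate}[(i)]
\item Let $\tau_1<\tau_2<\dots$ be the switching dates of the optimal strategy just described, for $W^i_t$ or for $\widehat W^i_t$. With $R=\osc\xi+\int_t^{\bar t}\osc\psi(s)\,ds$, we have
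\[
\E_t\sum_nH_{\tau_n}\le\gamma^{-1}\E_t[RH_{\bar t}].
\]
\item Suppose that, in the full problem with calendar $\Gamma\subset\pi$, we have $\widehat W^k_t-\widehat W^i_t\le g_{ik}(t)+H_t$ for all $t\in\pi$ and all $i,k$. Then
\[
0\le V^\pi_i(\psi)-V^\Gamma_i(\psi)\le\gamma^{-1}\E\Big[H_T\int_0^T\osc\psi(s)\,ds\Big].
\]
\end{enumerate}
\end{LEM}

\begin{proof}
(i) Let $s_1<s_2<\dots$ be the grid points available to the strategy, and let $N_j$ count its switches at dates $\ge s_j$. From $s_j$ on, the strategy does at least as well as staying in its current mode. Hence $\gamma\E_{s_j}N_j\le\E_{s_j}R$. With the convention $H_{s_0}=0$ we have
\[
\sum_nH_{\tau_n}=\sum_j(H_{s_j}-H_{s_{j-1}})N_j.
\]
Conditioning the $j$-th term on $\F_{s_j}$ gives the claim.

(ii) Each $\widehat W^i+\int_0^\cdot\psi_i$ is a supermartingale along $\pi\cup\{0,T\}$. Follow the optimal strategy of the calendar $\pi$ and use the hypothesis at each of its switches. This gives $V^\pi_i(\psi)\le\widehat W^i_0+\E\sum_nH_{\tau_n}$. Now apply (i) to the calendar $\pi$.
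\end{proof}

\begin{LEM}\label{conv}
Let $\pi_n=\{jT2^{-n}:0\le j<2^n\}$, and let $W^n,\widehat W^n$ correspond to the full problem with $\Gamma=\pi_n$. For each payoff and each $t$, both $W^n_t$ and $\widehat W^n_t$ converge to $Y_t$ in $L^1$. In particular $V^{\pi_n}_i(\psi)\to Y^i_0$.
\end{LEM}

\begin{proof}
We have $W^n_t\le\widehat W^n_t\le Y_t$, and $W^n_t$ increases with $n$. Take a strategy started at $t<T$ with a bounded number of switches. Postpone each switch before $T$ to the first point of $\pi_n\cup\{T\}$ strictly after it. By right continuity of the costs and dominated convergence, the new gains converge in $L^1$ to the original gain. Theorem \ref{known} gives $\lim_nW^n_t\ge Y_t$, and monotone convergence concludes.
\end{proof}

\section{Reflected backward systems: a bound common to all payoffs}\label{sec3}

We begin with an inequality about a single oblique projection. Set
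\[
\Lambda=\kappa+1,\qquad\theta=\frac{\gamma}{2\Lambda},\qquad\Phi(z)=e^{\beta z},
\]
where $\beta>0$ is defined by $\theta e^{\beta\gamma/2}=2q$. For a probability vector $\mu$, write $\mu^{[k]}=\theta e_k+(1-\theta)\mu$.

\begin{LEM}\label{alg}
Let $c$ be a $q\times q$ matrix that satisfies the triangle inequality, with $c_{ii}=0$ and $c_{ik}\ge\gamma$ for $i\neq k$. Let $(\Pi y)^i=\max_k(y^k-c_{ik})$. Let $S\subset\R^q$ be a non-empty set on which $\osc y\le\Lambda$, and put
\[
m(k,\mu)=\sup_{y\in S}\ell_{k,\mu}(y),\qquad\widehat m(k,\mu)=\sup_{y\in S}\ell_{k,\mu}(\Pi y).
\]
Then, for all $k$ and $\mu$,
\[
\big(\Phi(\widehat m(k,\mu))-\Phi(m(k,\mu))\big)^+\le\frac1{2q}\sum_{l\ne k}\big(\Phi(m(l,\mu^{[k]}))-\Phi(\widehat m(l,\mu^{[k]}))\big)^+.
\]
\end{LEM}

\begin{proof}
Write $\alpha=m(k,\mu)$ and $\widehat\alpha=\widehat m(k,\mu)$. We may assume $\widehat\alpha>\alpha$. Since $\Pi y\ge y$,
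\[
\widehat\alpha\le\max_{l\in\I}\Big(\sup_{y\in S}(y^l-\mu\cdot y)-c_{kl}\Big).
\]
The term $l=k$ equals $\alpha$, so the maximum is attained at some $l\ne k$. For this $l$, write $\lambda=m(l,\mu^{[k]})$ and $\widehat\lambda=\widehat m(l,\mu^{[k]})$. We use the two identities
\[
y^l-\mu\cdot y=\ell_{l,\mu^{[k]}}(y)+\theta\,\ell_{k,\mu}(y),\qquad
\ell_{l,\mu^{[k]}}(y)=(y^l-y^k)+(1-\theta)\,\ell_{k,\mu}(y).
\]
The first, applied on $S$, gives $\widehat\alpha\le\lambda+\theta\alpha-c_{kl}$. The second, applied on $\Pi S$, where $y^l-y^k\le c_{kl}$, gives $\widehat\lambda\le z:=c_{kl}+(1-\theta)\widehat\alpha$. Therefore
\[
\widehat\lambda\le z,\qquad\lambda\ge z+\theta(\widehat\alpha-\alpha),\qquad z\ge\widehat\alpha+\gamma-\theta\Lambda=\widehat\alpha+\gamma/2.
\]
By convexity of $\Phi$,
\[
\Phi(\lambda)-\Phi(\widehat\lambda)\ge\theta(\widehat\alpha-\alpha)\Phi'(z)\ge\theta e^{\beta\gamma/2}(\widehat\alpha-\alpha)\Phi'(\widehat\alpha)\ge2q\big(\Phi(\widehat\alpha)-\Phi(\alpha)\big).\qedhere
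\]
\end{proof}

Now let the costs be reduced, let $L>0$, and let $\Gamma\subset\pi$ be a calendar. Divide $[0,T)$ into $\lceil LT\rceil$ intervals of equal length, which is at most $1/L$. A \emph{block} is a non-empty intersection of $\pi$ with one of these intervals.

Fix a block. Let $\bar t$ be its last point and $\pi^\circ$ the set of its other points. Let $\mathcal Q$ be the set of all pairs $(\psi,\xi)$, with $\psi$ a payoff and $\xi\in L^2(\F_{\bar t};\R^q)$, such that $\osc\psi\le L$ and $\osc\xi\le\kappa$. For these data the solution of \eqref{rec} satisfies $\osc W_t\le\Lambda$ on $\pi^\circ$. For $t\in\pi^\circ$ define
\begin{equation}\label{env}
\begin{gathered}
m_t(k,\mu)=\esssup_{\mathcal Q}\ell_{k,\mu}(W_t),\qquad
\widehat m_t(k,\mu)=\esssup_{\mathcal Q}\ell_{k,\mu}(\widehat W_t),\\
v_t=\max_{i,k}\big(m_t(k,e_i)-g_{ik}(t)\big).
\end{gathered}
\end{equation}
Thus $v_t\in[0,\Lambda]$ is the worst violation of the constraints that such data can produce at $t$. It is $\F_t$-measurable, and its definition involves only the part of $\Gamma$ strictly after $t$.

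Suppose that $\bar t\in\Gamma$ and $\osc\psi\le L$. By \eqref{proj}, the solution of the full problem satisfies $(\psi,\widehat W_{\bar t})\in\mathcal Q$. Hence it satisfies
\begin{equation}\label{viol}
W^k_t-W^i_t\le g_{ik}(t)+v_t,\qquad0\le\widehat W^i_t-W^i_t\le v_t\qquad(t\in\pi^\circ).
\end{equation}

\begin{PROP}\label{budget}
There is $C=C(q,\gamma,\kappa)$ such that, for every calendar, every block and every $s\in[0,T]$,
\[
\E_s\sum_{t\in\pi^\circ,\ t\ge s}v_t\,\one_{[t\in\Gamma]}\le C.
\]
\end{PROP}

\begin{proof}
Let $t<t'$ be consecutive points of $\pi^\circ$. By \eqref{rec}, $m_t\le\E_t\widehat m_{t'}+L(t'-t)$ for each $(k,\mu)$. Jensen's inequality gives
\begin{equation}\label{jensen}
\Phi(m_t)\le\E_t\Phi(\widehat m_{t'})+\Phi'(\Lambda+1)\,L(t'-t).
\end{equation}
With sums over the points $t\ge s$ of $\pi^\circ$, define
\[
D^\pm(k,\mu)=\E_s\sum_t\big(\Phi(m_t(k,\mu))-\Phi(\widehat m_t(k,\mu))\big)^\pm.
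\]
Summing \eqref{jensen} and telescoping, we obtain
\[
D^+(k,\mu)-D^-(k,\mu)\le C_1:=\Phi(\Lambda)+\Phi'(\Lambda+1).
\]

Fix $t$, $k$ and $\mu$. Lemma \ref{alg} involves finitely many of the essential suprema \eqref{env}, and one countable subfamily of $\mathcal Q$ realizes them all. On $[t\in\Gamma]$, apply the lemma for each $\omega$ to the set of values of $W_t(\omega)$ over this subfamily. On $[t\notin\Gamma]$ we have $\widehat m_t=m_t$. Hence
\[
D^-(k,\mu)\le\frac1{2q}\sum_{l\ne k}D^+(l,\mu^{[k]}).
\]

The number $D^*=\sup_{k,\mu}\|D^+(k,\mu)\|_\infty$ is finite because the grid is finite. The last two displays give $D^*\le C_1+D^*/2$, so $D^*\le2C_1$.

Finally, on $[t\in\Gamma]$ we have $\widehat m_t(k,e_i)\le g_{ik}(t)$ by \eqref{proj}. Therefore
\[
v_t\one_{[t\in\Gamma]}\le\sum_{i,k}\big(m_t(k,e_i)-\widehat m_t(k,e_i)\big)^+
\le\frac1{\Phi'(-\Lambda)}\sum_{i,k}\big(\Phi(m_t(k,e_i))-\Phi(\widehat m_t(k,e_i))\big)^+,
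\]
and the result follows with $C=2q^2C_1/\Phi'(-\Lambda)$.
\end{proof}

\begin{REM}\label{det}\upshape
If $g$ and $\Gamma$ are deterministic, we may instead define $m_t$ and $\widehat m_t$ as the smallest \emph{constants} that almost surely bound $\ell_{k,\mu}(W_t)$ and $\ell_{k,\mu}(\widehat W_t)$ from above, for all data in $\mathcal Q$. Then $v_t$ is deterministic, and \eqref{viol} and Proposition \ref{budget} remain true. In the proof, Lemma \ref{alg} is applied to the union over $\mathcal Q$ of the supports of the laws of $W_t$.
\end{REM}

We can now prove the main result. Taking $\kappa=\gamma\vee LT$ shows that it covers all costs that satisfy Assumption A.

\begin{THM}\label{main}
Let Assumption A hold, and let $L>0$ and $\kappa\ge\gamma$. Suppose that $g_{ik}\le\kappa$ for all $i,k$, or that $LT\le\kappa$. Then there are a predictable, non-decreasing c\`adl\`ag process $A$ with $A_0=0$, and c\`adl\`ag costs $\tilde g$, both independent of the payoff, with the following properties. Here $C=C(q,\gamma,\kappa)$.
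\begin{enumerate}[(i)]
\item $\E_t[A_T-A_t]\le C(1+LT)$ for all $t$.
\item For every payoff with $\osc\psi\le L$ and every $i$, the process $A-K^i$ is non-decreasing.
\item For every such payoff, $g$ and $\tilde g$ have the same value process.
\item For $i\ne k$, we have $\gamma\le\tilde g_{ik}\le g_{ik}\wedge\kappa$, and $\tilde g_{ik}$ is the sum of a martingale and a predictable process whose expected total variation is at most $C(1+LT)$.
\end{enumerate}
If $g$ is deterministic, then $A$ and $\tilde g$ can be chosen deterministic, and each $\tilde g_{ik}$ has total variation at most $C(1+LT)$.
\end{THM}

\begin{proof}
By \eqref{oscY} and Lemma \ref{same}, replacing $g$ by $g\wedge\kappa$ does not change $Y$ when $\osc\psi\le L$. We may therefore assume that the costs are reduced.

\medskip\noindent\underline{Step 1}: \emph{A dominating supermartingale on each dyadic grid.}
Take $\Gamma=\pi=\pi_n$, with $n$ so large that $LT2^{-n}\le1$. Define $v_t$ by \eqref{env} in each block, and put $v_{\bar t}=\Lambda$ at the last point $\bar t$ of each block. If $\osc\psi\le L$, then $\osc W^n_{\bar t}\le\Lambda$ by \eqref{proj} and \eqref{rec}. Together with \eqref{viol}, this shows that
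\[
0\le\widehat W^{n,i}_t-W^{n,i}_t\le v_t\qquad\text{for all }t\in\pi_n.
\]
Put $U^n_s=\E_s\sum_{t\in\pi_n,\,t>s}v_t$. There are at most $1+LT$ blocks, so Proposition \ref{budget} gives $0\le U^n\le C(1+LT)$. By \eqref{rec} and the last display, both
\[
U^n\qquad\text{and}\qquad U^n-W^{n,i}-\int_0^\cdot\psi_i(s)\,ds
\]
are supermartingales along $\pi_n\cup\{T\}$. The process $U^n$ does not depend on $\psi$.

\medskip\noindent\underline{Step 2}: \emph{Passage to the limit.}
Let $\mathbb D=\bigcup_n\pi_n\cup\{T\}$. Choose a subsequence along which $U^n_s$ converges weakly in $L^2$, for every $s\in\mathbb D$, to a limit $U^\infty_s$. This choice does not involve $\psi$. By Lemma \ref{conv}, $U^\infty$ and $U^\infty-Y^i-\int_0^\cdot\psi_i$ are supermartingales along $\mathbb D$ whenever $\osc\psi\le L$.

For $t<T$ let $U_t$ be the right limit of $U^\infty$ at $t$ along $\mathbb D$, and let $U_T=0$. Since $Y$ is right continuous, $U$ and $U-Y^i-\int_0^\cdot\psi_i$ are c\`adl\`ag supermartingales on $[0,T]$. Moreover $0\le U\le C(1+LT)$.

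Let $A$ be the predictable increasing process in the Doob--Meyer decomposition of $U$. Then $\E_t[A_T-A_t]=U_t$, which proves (i). By \eqref{rbsde}, the supermartingale $U-Y^i-\int_0^\cdot\psi_i$ equals a martingale minus $A-K^i$. The process $A-K^i$ is predictable and of finite variation, so uniqueness of the decomposition shows that it is non-decreasing. This proves (ii).

\medskip\noindent\underline{Step 3}: \emph{The costs $\tilde g$.}
For $i\ne k$ put
\[
S^{ik}_t=\essinf_{t\le\tau\le T}\E_t\big[g_{ik}(\tau)+A_\tau+L\tau\big],\qquad\tilde g_{ik}(t)=S^{ik}_t-A_t-Lt.
\]
By the theory of the Snell envelope \cite{EK}, $S^{ik}$ is the largest c\`adl\`ag submartingale below $g_{ik}(t)+A_t+Lt$.

The process $\gamma+A_t+Lt$ is such a submartingale. When $\osc\psi\le L$, so is $Y^k_t-Y^i_t+A_t+Lt$. Indeed, its finite variation part is
\[
(A_t-K^k_t)+K^i_t+\int_0^t\big(L-\psi_k(s)+\psi_i(s)\big)\,ds,
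\]
which is non-decreasing by (ii). Hence $\gamma\vee(Y^k-Y^i)\le\tilde g_{ik}\le g_{ik}$, and Lemma \ref{same} gives (iii).

The increasing part of $S^{ik}$ has expected mass at most $\kappa+\E A_T+LT$. So the finite variation part of $\tilde g_{ik}$ has expected total variation at most $\kappa+2\E A_T+2LT$. This proves (iv).

If $g$ is deterministic, use Remark \ref{det} in Step 1. Then $U$, $A$ and $\tilde g$ are deterministic.
\end{proof}

\begin{REM}\upshape
(a) Martingales are continuous here, so (ii) gives $|\Delta Y^i_t|\le\Delta A_t$. Thus one summable family bounds the jumps of all these value processes, even when the jumps of $g$ are not summable.

(b) The growth in $L$ of the bound in (i) is optimal. For $q=2$, $g_{12}=g_{21}=\gamma$ and $\psi=(0,L)$, one has $K^1_T=(LT-\gamma)^+$.

(c) In general $\tilde g$ must depend on $L$. Let the costs be reduced, let $\psi=Le_k$, and let $t<t+h<T$. A strategy started from $i$ at $t$ either stays away from $k$ on $[t,t+h]$ and forgoes $Lh$, or pays for a chain from $i$ to $k$ within that interval. Letting $L\to\infty$ and then $h\to0$ gives $Y^k_t-Y^i_t\to g_{ik}(t)$. So the value processes for all $L$ together determine the reduced costs on $[0,T)$.
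\end{REM}

We turn to the number of decision dates. For $1<p\le\infty$, let $\mathcal B_p$ be the set of payoffs with $\|\osc\psi\|_{L^p(dt\otimes d\mathbb P)}\le\kappa$.

\begin{THM}\label{random}
Let Assumption A hold with $g_{ik}\le\kappa$, and let $1<p\le\infty$. There is $C=C(q,\gamma,\kappa,T,p)$ with the following property. For every grid $\pi$ and every $\eps\in(0,1]$, there is a calendar $\Gamma\subset\pi$ such that
\[
\E|\Gamma|\le C\eps^{-p'}\qquad\text{and}\qquad V^\pi_i(\psi)-V^\Gamma_i(\psi)\le C\eps\quad\text{for all }\psi\in\mathcal B_p,\ i\in\I.
\]
\end{THM}

\begin{proof}
We may assume that the costs are reduced.

\medskip\noindent\underline{Step 1}: \emph{Truncation.}
Let $L=\kappa\eps^{1-p'}$. For $\psi\in\mathcal B_p$, put $\tilde\psi_i=\psi_i\wedge(\min_j\psi_j+L)$. Then $\tilde\psi\in\mathcal B_p$ and $\osc\tilde\psi\le L$. If $p=\infty$, then $\tilde\psi=\psi$. If $p<\infty$, the expected gain of any strategy changes by at most
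\[
\E\int_0^T(\osc\psi(s)-L)^+\,ds\le\kappa^pL^{1-p}=\kappa\eps.
\]
So it suffices to treat the payoffs in $\mathcal B_p$ with $\osc\psi\le L$.

\medskip\noindent\underline{Step 2}: \emph{Selection of the dates.}
In each block, put the last point in $\Gamma$ and go through the other points backwards in time. When $t$ is reached, $v_t$ is already defined, and we set $[t\in\Gamma]=[v_t>\eps]\in\F_t$. Proposition \ref{budget} gives
\[
\E|\Gamma|\le(1+LT)(1+C/\eps)\le C\eps^{-p'}.
\]
By \eqref{proj} on $[t\in\Gamma]$ and by \eqref{viol} on $[t\notin\Gamma]$, we have $\widehat W^k_t-\widehat W^i_t\le g_{ik}(t)+\eps$ for all $t\in\pi$. Lemma \ref{count}(ii) with $H=\eps$ completes the proof.
\end{proof}

\section{The Markovian framework}\label{sec4}

We now ask for deterministic dates. Only the costs are assumed to be Markovian, and the payoffs still range over all of $\mathcal B_p$. Let $X^{t,x}$ be the solution in $\R^r$ of
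\[
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dB_s,\qquad X_t=x.
\]

\begin{assM}
The coefficients $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The costs are $g_{ik}(t,X^{0,x}_t)$. For $i\ne k$, the function $g_{ik}$ takes values in $[\gamma,\kappa]$, is c\`adl\`ag in $t$, and is $\kappa$-Lipschitz in $x$.
\end{assM}

No ellipticity is required. We allow $r=0$, which means deterministic costs; then $\R^0$ is one point of mass one. We write $V^\Gamma_i(\psi,x)$ to show the initial state. In this section, constants depend only on $q,\gamma,\kappa,T,p,r$ and the Lipschitz and linear growth constants of $b$ and $\sigma$. Put
\[
w(x)=1+|x|^2,\qquad\rho(x)=w(x)^{-(r+3)/2}.
\]

\begin{LEM}\label{mass}
For every bounded Lipschitz function $F$ on $\R^r$ and all $s\le t$,
\[
\Big|\int\rho(x)\big(\E F(X^{s,x}_t)-F(x)\big)\,dx\Big|\le C(t-s)\Lip(F).
\]
\end{LEM}

\begin{proof}
Suppose first that $F$, $b$ and $\sigma$ are smooth in $x$ with bounded derivatives. Then $u(s,x)=\E F(X^{s,x}_t)$ is a classical solution of the backward Kolmogorov equation. Its first and second derivatives in $x$ are bounded, and $|D_xu|\le C\Lip(F)$. With $a=\sigma\sigma^{\mathtt T}$, an integration by parts gives
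\[
\frac{d}{ds}\int\rho\,u\,dx=\sum_i\int\Big(\frac12\sum_j\partial_j(\rho a_{ij})-\rho b_i\Big)\partial_iu\,dx.
\]
The bracket is bounded by $C\rho(x)(1+|x|)$, which is integrable. This proves the estimate in the smooth case.

In general, mollify $F$, $b$ and $\sigma$ in $x$. Their Lipschitz and growth constants stay bounded, and the solutions of the equation converge in $L^2$. Dominated convergence concludes.
\end{proof}

\begin{THM}\label{markov}
Let Assumption M hold and let $1<p\le\infty$. For every grid $\pi$ and every $\eps\in(0,1]$, there is a deterministic set $\Gamma\subset\pi$ with $|\Gamma|\le C\eps^{-r-p'}$ such that
\[
V^\pi_i(\psi,x)-V^\Gamma_i(\psi,x)\le C\eps(1+|x|^2)\qquad\text{for all }\psi\in\mathcal B_p,\ x\in\R^r,\ i\in\I.
\]
\end{THM}

\begin{proof}
We may assume that the costs are reduced; their Lipschitz constant becomes at most $(q-1)\kappa$. As in the proof of Theorem \ref{random}, we take $L=\kappa\eps^{1-p'}$ and restrict ourselves to payoffs with $\osc\psi\le L$. Fix a block and, for the moment, any deterministic calendar.

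\medskip\noindent\underline{Step 1}: \emph{Lipschitz envelopes.}
Let $(\psi,\xi)\in\mathcal Q$, $t\in\pi^\circ$ and $\eta\in L^2(\F_t;\R^r)$. Denote by $W_t(\eta)$ and $\widehat W_t(\eta)$ the values \eqref{rec} for the costs $g(s,X^{t,\eta}_s)$. The data $(\psi,\xi)$ do not vary with $\eta$.

Use the optimal strategy for $\eta$ in the problem for $\eta'$, and conversely. Lemma \ref{count}(i), with $R\le\Lambda$, gives
\begin{equation}\label{lip}
|W_t(\eta)-W_t(\eta')|\le C\,\E_t\sup_{t\le s\le\bar t}|X^{t,\eta}_s-X^{t,\eta'}_s|\le C|\eta-\eta'|.
\end{equation}
The same bound holds for $\widehat W_t$.

Let $m_t(k,\mu;x)$ and $\widehat m_t(k,\mu;x)$ be the smallest constants that almost surely bound $\ell_{k,\mu}(W_t(x))$ and $\ell_{k,\mu}(\widehat W_t(x))$ from above, for all data in $\mathcal Q$. Put
\[
v_t(x)=\max_{i,k}\big(m_t(k,e_i;x)-g_{ik}(t,x)\big)\in[0,\Lambda].
\]
By \eqref{lip}, all these functions are Lipschitz in $x$, with a constant $C_2\ge1$ that does not depend on the calendar or on $L$. Moreover,
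\begin{equation}\label{subst}
\ell_{k,\mu}(W_t(\eta))\le m_t(k,\mu;\eta),\qquad\ell_{k,\mu}(\widehat W_t(\eta))\le\widehat m_t(k,\mu;\eta)\qquad\text{a.s.}
\end{equation}
If $\eta$ takes finitely many values, this holds because $W_t(\eta)=W_t(x)$ and $\widehat W_t(\eta)=\widehat W_t(x)$ on $[\eta=x]$. The general case follows from \eqref{lip}.

\medskip\noindent\underline{Step 2}: \emph{The total violation is bounded.}
Let $t<t'$ be consecutive points of $\pi^\circ$. The flow property, \eqref{rec} and \eqref{subst} give
\[
m_t(k,\mu;x)\le\E\,\widehat m_{t'}(k,\mu;X^{t,x}_{t'})+L(t'-t).
\]
By Jensen's inequality and Lemma \ref{mass},
\[
\int\rho\,\Phi(m_t)\,dx\le\int\rho\,\Phi(\widehat m_{t'})\,dx+C(1+L)(t'-t).
\]
The last terms add up to at most $C(T+1)$ over the block. Define
\[
D^\pm(k,\mu)=\sum_{t\in\pi^\circ}\int\rho\,\big(\Phi(m_t)-\Phi(\widehat m_t)\big)^\pm dx.
\]
Telescoping gives $D^+(k,\mu)-D^-(k,\mu)\le C$.

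For $t\in\Gamma\cap\pi^\circ$ and each $x$, apply Lemma \ref{alg} to the union over $\mathcal Q$ of the supports of the laws of $W_t(x)$. For $t\notin\Gamma$ we have $\widehat m_t=m_t$. Hence $D^-(k,\mu)\le\frac1{2q}\sum_{l\ne k}D^+(l,\mu^{[k]})$. As in Proposition \ref{budget}, it follows that $\sup_{k,\mu}D^+(k,\mu)\le2C$, and then that
\begin{equation}\label{total}
\sum_{t\in\Gamma\cap\pi^\circ}\int\rho(x)\,v_t(x)\,dx\le C.
\end{equation}

\medskip\noindent\underline{Step 3}: \emph{Selection of the dates.}
Put the last point of each block in $\Gamma$. Going backwards, add $t$ to $\Gamma$ exactly when $v_t(x_0)>\eps w(x_0)$ for some $x_0$.

In that case $v_t\ge\eps w(x_0)/2$ on the ball with centre $x_0$ and radius $\eps w(x_0)/(2C_2)$. This radius is at most $\Lambda/2$, so $\rho\ge c\rho(x_0)$ on the ball, for a constant $c>0$. Since $\rho w^{r+1}\ge1$, we get, with another such constant,
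\[
\int\rho\,v_t\,dx\ge c\,\eps^{r+1}\rho(x_0)w(x_0)^{r+1}\ge c\,\eps^{r+1}.
\]
By \eqref{total}, $|\Gamma|\le(1+LT)(1+C\eps^{-r-1})\le C\eps^{-r-p'}$.

\medskip\noindent\underline{Step 4}: \emph{The loss.}
Write $X=X^{0,x}$ and consider the full problem. By \eqref{proj} for $t\in\Gamma$ and by \eqref{subst} for $t\notin\Gamma$,
\[
\widehat W^k_t-\widehat W^i_t\le g_{ik}(t,X_t)+\eps w(X_t)\qquad(t\in\pi).
\]
Apply Lemma \ref{count}(ii) with $H_t=\eps\sup_{s\le t}w(X_s)$. By H\"older's inequality, the loss is at most
\[
C\eps\,\big\|\sup_{s\le T}w(X_s)\big\|_{L^{p'}}\le C\eps\,w(x).\qedhere
\]
\end{proof}

\begin{REM}\upshape
By Lemma \ref{conv}, for each payoff and initial state we may replace $V^\pi_i$ by the continuous-time value $Y^i_0$ in Theorems \ref{random} and \ref{markov}, provided that $\pi=\pi_n$ with $n$ large enough. The bounds on the number of dates do not depend on $n$.

The required $n$ does depend on the payoff when the costs jump. For example, let $q=2$, $T=1$ and $g_{21}=3$, and let $g_{12}$ equal $1$ on $[0,\frac12)$ and $3$ afterwards. Given $\pi$, choose $0\le s<s'<\frac12$ such that $\pi$ misses $(s,\frac12)$. Take $\psi_1=0$ and $\psi_2=4\,\mathrm{sign}(B^1_{s'}-B^1_s)\one_{[1/2,1]}$. Then $Y^1_0\ge\frac12$, while $V^\pi_1(\psi)=0$.
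\end{REM}

We finish by showing that both exponents are optimal.

\begin{PROP}\label{sharp}
Let $q=2$, $T=\gamma=1$, $\kappa=16$, $1<p\le\infty$ and $0\le r\le d$. There is $c=c(r,p)>0$ such that the following holds for every $n\ge1$.
\begin{enumerate}[(i)]
\item There are costs satisfying Assumption M, with $X=(B^1,\dots,B^r)$, and a payoff $\psi\in\mathcal B_p$, such that every deterministic calendar with $|\Gamma|\le n$ satisfies $Y^1_0-V^\Gamma_1(\psi,0)\ge c\,n^{-1/(r+p')}$.
\item There are constant costs in $[\gamma,\kappa]$ such that every calendar with $\E|\Gamma|\le n$ satisfies $Y^1_0-V^\Gamma_1(\psi)\ge c\,n^{-1/p'}$ for some $\psi$ in a fixed finite subset of $\mathcal B_p$.
\end{enumerate}
\end{PROP}

\begin{proof}
(i) Let $c_0>0$ be the probability that $X$ stays in $Q=[-1,1]^r$ during $[0,1]$. Define $\eps\in(0,1)$ by
\[
2^{r+1}n\,\eps^{r+p'}=c_0/4.
\]
Put $M=\lfloor\eps^{-p'}\rfloor\ge\eps^{-p'}/2$ and $\delta=1/(4M)$. Divide $[\frac12,\frac34)$ into intervals $I_1,\dots,I_M$ of length $\delta$. Let $J$ be $\F_{1/4}$-measurable and uniform on $\{1,\dots,M\}$, and let $s_J$ be the midpoint of $I_J$.

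Take $\psi_1=0$. Let $\psi_2$ equal $-2\eps/\delta$ on the first half of $I_J$, $2\eps/\delta$ on its second half, $8$ on $[\frac34,1]$, and $0$ elsewhere. Then $\|\osc\psi\|_{L^p}\le8+2\eps\delta^{-1/p'}\le16$.

For $0<h<\delta/2$, choose a continuous curve $\zeta:[0,1]\to Q$ that comes within $\eps/4$ of every point of $Q$ during every time interval of length $h$. Put
\[
\varphi(t,x)=(\eps-|x-\zeta(t)|)^+,\qquad g_{12}=2-\varphi,\qquad g_{21}=2.
\]
For $r=0$ this means $\varphi=\eps$.

Start from mode $1$. Two or more switches cost at least $3$ and earn at most $2+\eps$, so their gain is not positive. A single switch at time $\tau$ gains at most
\[
\eps\big(1-2|\tau-s_J|/\delta\big)^++\varphi(\tau,X_\tau),
\]
with equality if $\tau\le\frac34$. Hence every strategy that acts in $\Gamma$ satisfies
\begin{equation}\label{path}
G\le\eps+\sum_{t\in\Gamma}\one_{[t\in I_J]}\,\varphi(t,X_t).
\end{equation}
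For $t\ge\frac12$, the conditional density of $X_t$ given $\F_{1/4}$ is at most $1$. So if $\Gamma$ is deterministic and $|\Gamma|\le n$,
\[
V^\Gamma_1(\psi,0)\le\eps+\frac nM\,\eps(2\eps)^r\le\eps+\frac{c_0\eps}4.
\]

Now consider the following strategy with one switch. If $X_{s_J}\in Q$, switch at the first time $\tau\ge s_J$ at which $|\zeta(\tau)-X_{s_J}|\le\eps/4$. Otherwise switch at $\tau=s_J$. Then $\tau$ is $\F_{s_J}$-measurable and $\tau\le s_J+h$, so $\E|X_\tau-X_{s_J}|\le\sqrt{rh}$. For small $h$,
\[
Y^1_0\ge\eps-\frac{2\eps h}\delta+\frac{3c_0\eps}4-\sqrt{rh}\ge\eps+\frac{c_0\eps}2.
\]
The loss is therefore at least $c_0\eps/4$, which proves (i).

(ii) Use the same construction with $r=0$, so that $c_0=1$ and $M\ge4n$, but let $J$ be a constant. This gives $M$ payoffs, each with $Y^1_0=2\eps$. If $\E|\Gamma|\le n$, there is a value of $J$ for which $\mathbb P[\Gamma\cap I_J\ne\emptyset]\le n/M\le\frac14$. A strategy that acts in $\Gamma$ gains at most $2\eps$, and at most $\eps$ when $\Gamma$ misses $I_J$, by \eqref{path}. The loss for that payoff is thus at least $3\eps/4$.
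\end{proof}

For each $n$ only finitely many payoffs are involved. By Lemma \ref{conv}, the same lower bounds therefore hold, with $c/2$ in place of $c$, when $Y^1_0$ is replaced by the value on a sufficiently fine dyadic grid. So the exponents in Theorems \ref{random} and \ref{markov} cannot be lowered.

\end{document}
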